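# The Exact Gain Condition for Projected Stochastic Approximation with Stationary Correlated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The LMS algorithm, projected onto a box, is studied for nonincreasing gains $a_n$ and strictly stationary data. The dependence is restricted only by a bound on the variances of sums. This bound can be of short or long memory type, subject to a regularity condition. We find a series whose convergence is necessary and sufficient for the algorithm to converge w.p.1 for all such data.

If the covariances are summable and $na_n^2$ is nonincreasing, the condition is $\sum a_n^2\log n<\infty$. So the Robbins–Monro conditions do not suffice, even for ergodic white noise with all moments finite. In the short memory case, for the same gains, the factor $\log n$ becomes $\log\log n$ for data with stretched exponential tails and disappears for bounded data. When $\inf na_n>0$, the series also determines which regular rates, slower than the contraction of the mean recursion, hold w.p.1 for all the data.

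## Introduction

Kushner [1] proves that the projected adaptive filter converges w.p.1 when certain weighted sums of the data are asymptotically small. For stationary data with summable covariances, he checks this hypothesis by the condition $\sum a_n^2\log^2n<\infty$, taken from [2]. He remarks that finer laws of large numbers, and maximal estimates in terms of the correlation function, would give weaker criteria. Here the weakest one is found, for nonincreasing gains.

Let $u_n$ be the input, $d_n$ the desired output and $\rho_n$ the observation noise. Put $\psi_n=(u_n,\dots,u_{n-r+1})'$, and let $\pi_G$ be the Euclidean projection onto $G=[-B,B]^r$. The algorithm is

$$X_{n+1}=\pi_G\big(X_n-a_n\psi_n(\psi_n'X_n-d_n-\rho_n)\big),\qquad X_1\in G. \tag{1.1}$$

Write $R=E\psi_n\psi_n'$, $S=E\psi_n(d_n+\rho_n)$ and $\theta=R^{-1}S$. The relevant limit is

$$x^*=\arg\min_{x\in G}\,(x-\theta)'R(x-\theta).$$

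In [1] the limit is identified with $\pi_G(\theta)$. The two points agree if $\theta\in G$ or $R$ is diagonal, but not in general. For example, $R=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, $B=1$ and $\theta=(2,0)'$ give $x^*=(1,\tfrac12)'$.

Suppose that the covariances are summable and $a_n=n^{-1/2}(\log n)^{-p}$ for large $n$. The Robbins–Monro condition $\sum a_n^2<\infty$ asks for $p>1/2$, and the condition of [1] asks for $p>3/2$. The true boundary is $p>1$. This is a special case of one criterion, (A5) below, which also covers irregular nonincreasing gains, long memory and rates of convergence.

Several lines of earlier work bear on the question.

- Necessary and sufficient conditions on an individual noise path are known [3]. They do not say which gains produce such paths for a given class of processes.
- Gains of order $1/n$ can be treated by the ergodic theorem [4]. Larger gains have been studied for Markov noise [5] and in relation to the moments of the noise [6].
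- The factor $\log^2n$ comes from the Rademacher–Menshov theorem, and is sharp for general orthogonal series [7]. Gaposhkin [8] gives sharp results for series of wide sense stationary variables.
- For sums with a fixed starting time, Zhao and Woodroofe [9] and Cuny [10] used strict stationarity to improve the logarithmic factors. No novelty is claimed for our upper bound in the case of plain averages.

Our Lemma 1 is a moving window estimate in the spirit of [9], [10], and uses dyadic chaining as in [11]. The counterexamples adapt Menshov's idea of adding contributions from many frequency bands at one point. The sufficiency statements for bounded data (compare [12]) and for power law covariances also follow from classical estimates. The contribution here is the exact criterion, including its necessity within the strictly stationary class.

Section 2 gives the assumptions and explicit forms of the criterion. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 treats light tails. The only outside results used, beyond elementary probability, are Birkhoff's ergodic theorem and Rosenthal's inequality.

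## 2. Assumptions and the Gain Criterion

Write $\xi[k,l)=\sum_{k\le t<l}\xi_t$. The letters $c,C$ denote positive constants whose values can change.

**A1.** $1\ge a_1\ge a_2\ge\cdots$, $a_n\to0$, and $\sum a_n=\infty$.

**A2.** The function $\phi$ is nondecreasing on $[1,\infty)$, with $\phi(1)=1$. For some $0\le\kappa<1/2$, it satisfies $\phi(xy)\le Cy^\kappa\phi(x)$ for all $x,y\ge1$.

**A3.** The sequence $(u_n,d_n,\rho_n)$ is strictly stationary, and $R$ is positive definite. Each entry $\xi_n$ of

$$\zeta_n=\psi_n\psi_n'-R\qquad\text{and of}\qquad\chi_n=\psi_n(d_n+\rho_n)-S$$

satisfies

$$E\,\xi[0,m)^2\le Cm\,\phi(m)^2,\qquad m\ge1. \tag{2.1}$$

Summable covariances give (2.1) with $\phi\equiv1$. Covariances of order $k^{\alpha-1}$, $0<\alpha<1$, give it with $\phi(x)=x^{\alpha/2}$. No mixing condition is imposed.

The next assumption introduces a rate $\delta_n$. Case (i) is the question of convergence alone.

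**A4.** Either (i) $\delta_n\equiv1$, or (ii) $1\ge\delta_n\downarrow0$, $\sup\delta_n/\delta_{2n}<\infty$ and $\inf na_n>0$.

For $j\ge0$, define

$$\phi_j=\phi(2^j),\qquad F_j=\sum_{i=0}^j\phi_i,\qquad b_n=\frac{na_n^2}{\delta_n^2},\qquad q_j=\sup\{b_n:a_n\le2^{-j}\}.$$

The gain criterion is

**A5.** $\displaystyle\sum_{j\ge0}\phi_jF_jq_j<\infty.$

By (A2), $F_{j+1}\le CF_j$ and $\sum F_j^22^{-j}<\infty$. We also use

$$s_j=\max\{b_n:2^{-j-1}<a_n\le2^{-j}\},$$

with $s_j=0$ if the set is empty. Thus $q_j=\sup_{i\ge j}s_i$.

*Short memory.* Let $\phi\equiv1$ and $b_n^*=\sup_{l\ge n}b_l$. If $\{b_n\}$ is unbounded, (A5) fails. If it is bounded, then

$$b^*_{\lceil C4^j\rceil}\le q_j\le b^*_{\lceil c2^j\rceil}+2^{-j}. \tag{2.2}$$

The first inequality holds because $a_n^2\le C/n$. For the second, let $a_n\le2^{-j}$. In case (ii), this forces $n\ge c2^j$. In case (i), either $n\ge2^j$ or $b_n\le2^{-j}$.

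Since $\phi_jF_j=j+1$ and $b_n^*$ is monotone, (A5) is equivalent to

$$\sum_n\frac{\log n}{n}\,\sup_{l\ge n}\frac{l\,a_l^2}{\delta_l^2}<\infty. \tag{2.3}$$

When $b_n$ is eventually nonincreasing, this becomes

$$\sum_n(a_n/\delta_n)^2\log n<\infty. \tag{2.4}$$

*Long memory.* Let $\delta_n\equiv1$, and let $\nu_j$ be the number of $n$ with $a_n>2^{-j}$. Then

$$4^{-j-1}(\nu_{j+1}-\nu_j)\le s_j\le4^{-j}\nu_{j+1}.$$

Hence, for $0\le\alpha<1$, the three series

$$\sum_j2^{\alpha j}s_j,\qquad\sum_j2^{(\alpha-2)j}\nu_j,\qquad\sum_na_n^{2-\alpha} \tag{2.5}$$

converge or diverge together. Now take $\phi(x)=x^{\alpha/2}$ with $\alpha>0$. Then $\phi_jF_j$ is of exact order $2^{\alpha j}$, and $s_j\le q_j\le\sum_{i\ge j}s_i$. So (A5) is equivalent to $\sum a_n^{2-\alpha}<\infty$.

## 3. Convergence w.p.1

Let $\lambda$ be the smallest eigenvalue of $R$.

**Theorem 1.** *Assume (A1)–(A5). In case (ii) of (A4), suppose also that $\delta_n\le(1+\gamma a_n)\delta_{n+1}$ for large $n$, for some $\gamma<\lambda$. Then $|X_n-x^*|=o(\delta_n)$ w.p.1. In particular, in case (i), $X_n\to x^*$ w.p.1.*

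We begin with two lemmas. For a scalar sequence $\xi$ and $2^i\le n$, define $D_i(n)\ge0$ by

$$D_i(n)^2=\max_{1\le k\le2n}\;2^{-i}\sum_{t=k}^{k+2^i-1}\xi[t,t+2^i)^2.$$

**Lemma 1.** *(a) Let $0\le i_0\le j$, $2^j\le n$, $1\le k\le l\le2n$ and $l-k\le2^j$. Then*

$$|\xi[k,l)|\le(2^{i_0}-1)\max_{1\le t\le3n}|\xi_t|+\sum_{i=i_0}^jD_i(n). \tag{3.1}$$

*(b) Let $\xi$ be strictly stationary and satisfy (2.1). If $y_i>0$ and $\sum y_i\phi_i^2<\infty$, then*

$$\sum_{i:\,2^i\le n}y_iD_i(n)^2=o(n)\quad\text{w.p.1}. \tag{3.2}$$

**Proof.** (a) Set $T(t)=\xi[0,t)$ and $T_i(k)=2^{-i}\sum_{t=k}^{k+2^i-1}T(t)$. Then

$$T_{i+1}(k)-T_i(k)=2^{-i-1}\sum_{t=k}^{k+2^i-1}\xi[t,t+2^i),$$

$$T_j(l)-T_j(k)=2^{-j}\sum_{t=k}^{l-1}\xi[t,t+2^j).$$

By the Schwarz inequality, these are at most $D_i(n)/2$ and $D_j(n)$ in absolute value. Also,

$$|T(k)-T_{i_0}(k)|\le\tfrac12(2^{i_0}-1)\max_{1\le t\le3n}|\xi_t|.$$

Pass from $T$ to $T_j$ at both endpoints $k$ and $l$, and add the bounds.

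(b) Put $w_i(t)=y_i2^{-i}\xi[t,t+2^i)^2$. The sequence $\sum_iw_i(t)$ is stationary and integrable. For each fixed $i$,

$$y_iD_i(n)^2\le2^i\max_{1\le t\le3n}w_i(t)=o(n)\quad\text{w.p.1}.$$

The terms of (3.2) with $i>I$ total at most $\sum_{t=1}^{3n}\sum_{i>I}w_i(t)$. By the ergodic theorem, this quantity divided by $3n$ tends to the conditional mean of $\sum_{i>I}w_i(0)$ given the invariant $\sigma$-algebra. That conditional mean decreases to zero w.p.1 as $I\to\infty$. Q.E.D.

Let $j(n)$ be the largest $j$ with $2^j\le\min(n,1/a_n)$. Put $N_n=2^{j(n)}$ and

$$M_n=\max\{|\xi[k,l)|:n\le k\le l\le2n,\ l-k\le N_n\}.$$

**Lemma 2.** *Assume (A1) and (A4). If $M_n=o(\delta_nN_n)$, then*

$$\sup_{m>n}\ \frac{\big|\sum_{l=n}^{m-1}a_l\xi_l\big|}{1+\sum_{l=n}^{m-1}a_l}=o(\delta_n). \tag{3.3}$$

**Proof.** Let $e_n=\sup_{l\ge n}M_l/N_l$. Since $\delta_n$ is nonincreasing, $e_n=o(\delta_n)$. Cutting into pieces of length at most $N_n$ gives

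$$|\xi[n,l)|\le e_n(l-n+N_n),\qquad n\le l\le2n.$$

The gains are nonincreasing, so summation by parts yields, for $n<m\le2n$,

$$\Big|\sum_{l=n}^{m-1}a_l\xi_l\Big|\le e_n\Big(\sum_{l=n}^{m-1}a_l+a_nN_n\Big).$$

For larger $m$, cut the sum at $2n,4n,\dots$ and apply this bound to each part. We have $a_nN_n\le1$. At each later cut $p$,

$$a_pN_p\le pa_p\le2\sum_{p/2\le l<p}a_l.$$

The whole sum is therefore at most $e_n(1+3\sum_{l=n}^{m-1}a_l)$ in absolute value. Q.E.D.

**Proof of Theorem 1.**

*Choice of the weights.* Put $\tilde q_j=q_j+2^{-j}$. This sequence is nonincreasing, and $\sum\phi_jF_j\tilde q_j<\infty$. Define

$$y_i=\frac1{\phi_i}\Big(F_i\tilde q_i+\sum_{l>i}\phi_l\tilde q_l\Big).$$

Changing the order of summation gives $\sum y_i\phi_i^2\le2\sum\phi_jF_j\tilde q_j<\infty$. For $i\le j$, monotonicity gives $\phi_iy_i\ge F_j\tilde q_j$. Hence

$$\sum_{i=0}^j\frac1{y_i}\le\frac1{\tilde q_j}. \tag{3.4}$$

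Let $\xi$ be any entry of $\zeta$ or $\chi$, and let $j=j(n)$. By Lemma 1 with $i_0=0$, the Schwarz inequality and (3.4),

$$M_n^2=o(n/\tilde q_j)\quad\text{w.p.1}.$$

We claim that $n/\tilde q_j\le C\delta_n^2N_n^2$. Since $a_n\le2^{-j}$, we have $n/q_j\le\delta_n^2/a_n^2$. This proves the claim if $na_n\ge1$, and also in case (ii), because then $1/a_n\le CN_n$. In the remaining case, $\delta_n=1$ and $N_n>n/2$, so $n/\tilde q_j\le nN_n\le2N_n^2$.

By Lemma 2, (3.3) holds w.p.1 for all entries of $\zeta$ and $\chi$. Fix a path on which it does.

*Comparison with the mean recursion.* Let $n'$ be the first index with $\sum_{l=n}^{n'-1}a_l\ge1$. This sum is at most $2$. On $[n,n']$, define

$$\bar X_n=X_n,\qquad\bar X_{l+1}=\pi_G\big(\bar X_l-a_lR(\bar X_l-\theta)\big),\qquad Z_l=X_l-\bar X_l.$$

Projection onto an interval multiplies the difference of two numbers by a factor in $[0,1]$. So each coordinate $z_l$ of $Z_l$ satisfies $z_{l+1}=\tau_l(z_l+p_l)$. Here $0\le\tau_l\le1$, and $p_l$ is the corresponding coordinate of

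$$-a_l\big(\psi_l\psi_l'Z_l+\zeta_l\bar X_l-\chi_l\big).$$

Thus $z_m=\sum_{l=n}^{m-1}(\tau_l\cdots\tau_{m-1})p_l$. The coefficients lie in $[0,1]$ and are nondecreasing in $l$. Summation by parts gives

$$|z_m|\le\max_{n\le k<m}\Big|\sum_{l=k}^{m-1}p_l\Big|. \tag{3.5}$$

The sequence $\bar X_l$ is bounded, and its total variation on $[n,n']$ is bounded uniformly in $n$. By (3.3) and another summation by parts,

$$\max_{n\le k<m\le n'}\Big|\sum_{l=k}^{m-1}a_l(\zeta_l\bar X_l-\chi_l)\Big|=o(\delta_n).$$

Consequently,

$$|Z_m|\le o(\delta_n)+\sqrt r\sum_{l=n}^{m-1}a_l|\psi_l|^2|Z_l|.$$

Since $|\psi_l|^2=\operatorname{tr}R+\operatorname{tr}\zeta_l$, (3.3) also gives $\sum_{l=n}^{n'-1}a_l|\psi_l|^2\le2\operatorname{tr}R+o(1)$. By Gronwall's inequality, $\max_{n\le m\le n'}|Z_m|=o(\delta_n)$.

*Identification of the limit.* The optimality condition for $x^*$ says that $x^*=\pi_G(x^*-aR(x^*-\theta))$ for every $a>0$. Since $\pi_G$ is nonexpansive, for large $l$,

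$$|\bar X_{l+1}-x^*|\le(1-\lambda a_l)|\bar X_l-x^*|.$$

Put $v_n=|X_n-x^*|/\delta_n$, and take $\gamma=0$ in case (i). Then, uniformly for $n\le m\le n'$,

$$v_m\le\exp\Big(-(\lambda-\gamma)\sum_{l=n}^{m-1}a_l\Big)v_n+o(1).$$

Iteration over successive intervals $[n,n']$ gives $v_n\to0$. Q.E.D.

**Remark.** The criterion also justifies the usual comparison with the mean recursion for nonlinear algorithms $X_{n+1}=\pi_G(X_n+a_nH_n(X_n))$. Suppose that $H_n$ has Lipschitz constant $L_n$, that $(H_n,L_n)$ is strictly stationary, and put $\bar H=EH_n$. Suppose that (2.1) holds for $L_n-EL_n$ and for the entries of each $H_n(x)-\bar H(x)$. Let $\bar X$ be the recursion driven by $\bar H$. Under (A1), (A2) and (A5), with $\delta_n\equiv1$, we again get $\max_{n\le m\le n'}|X_m-\bar X_m|\to0$ w.p.1.

To see this, divide $[n,n']$ into pieces on which the gains sum to about $\varepsilon$. On each piece, replace $\bar X_l$ in $\sum a_l(H_l-\bar H)(\bar X_l)$ by one nearby point of a fixed $\varepsilon$-net. The total error is $O(\varepsilon)$, and the resulting sums tend to zero by (3.3). Then use (3.5) and Gronwall's inequality, with $L_l$ in place of $|\psi_l|^2$, and let $\varepsilon\to0$.

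## 4. Necessity of the Criterion

Throughout this section, the $u_n$ are i.i.d., with values in a compact subset of $(0,\infty)$. They are nonconstant if $r>1$. We take $d_n=\psi_n'\theta$, with $\theta$ interior to $G$. The noise will have mean zero and be independent of the input, so that $x^*=\theta$. The value of $\lambda$ can be made as large as desired by scaling the input.

Spectral densities are normalized so that $f\equiv1$ corresponds to white noise of unit variance.

**Theorem 2.** *Assume (A1), (A2) and (A4), and suppose that (A5) fails. Let $f$ be any even spectral density with*

$$c\,\phi(\pi/|\omega|)^2\le f(\omega)\le C\,\phi(\pi/|\omega|)^2,\qquad0<|\omega|\le\pi.$$

*There is a strictly stationary ergodic noise $\rho$, independent of $u$, with mean zero, spectral density $f$ and all moments finite, such that (A3) holds and, for every $X_1$:*

- *in case (i), $P\{X_n\to\theta\}=0$;*
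- *in case (ii), $\limsup|X_n-\theta|/\delta_n=\infty$ w.p.1.*

The noise is built from rare pulses. A pulse rises and then falls, so its total sum is zero. Its rising half collects a contribution from each of many frequency bands.

Define $g_i(l)=2^{-i}$ for $-2^i\le l<0$, $g_i(l)=-2^{-i}$ for $0\le l<2^i$, and $g_i(l)=0$ otherwise. Suppose that we are given disjoint, finite, nonempty sets $J_k$ of nonnegative integers, with increasing maxima $m_k$. Suppose also that numbers $\Lambda_k\ge1$ and integers $n_k$ satisfy

$$n_k\ge2^{m_k+2},\qquad\inf_k2^{m_k}a_{n_k}>0,\qquad\sum_kn_k\Lambda_k^{-2}=\infty. \tag{4.1}$$

Put

$$h_k=\sum_{i\in J_k}\phi_ig_i,\qquad\Phi_k=\sum_{i\in J_k}\phi_i.$$

On $[-2^{m_k},0)$, the function $h_k$ is nonnegative and has sum $\Phi_k$.

Let $I_{k,t}$ be Bernoulli with mean $\Lambda_k^{-2}$, and let $U_{k,t}$ be uniform on $[-1,1]$. All these variables are independent of each other and of $u$. Define

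$$\eta_n=\sum_k\eta_n^{(k)},\qquad\eta_n^{(k)}=\Lambda_k\sum_{t\in\mathbb Z}I_{k,t}U_{k,t}h_k(n-t). \tag{4.2}$$

**Lemma 3.** *(a) The series (4.2) converges in $L^2$ and w.p.1. Its spectral density $f_\eta$ satisfies $f_\eta(\omega)\le C\phi(\pi/|\omega|)^2$.*

*(b) Let $\rho=c_0\eta+\rho'$, where $c_0>0$ and $\rho'$ is independent of $(I,U,u)$. Let $\Omega_M$ be the event that $X_n\to\theta$ and $|X_n-\theta|\le M\delta_n$ for all large $n$. Then, with $C$ independent of $M$,*

$$P(\Omega_M)\le CM\limsup_k\frac{\delta_{n_k}2^{m_k}}{\Lambda_k\Phi_k}. \tag{4.3}$$

**Proof.** (a) The spectral density of $\eta^{(k)}$ is $|\hat h_k|^2/3$. With $x=\pi/|\omega|$, summing a geometric series gives

$$|\hat g_i(\omega)|=2^{-i}\frac{4\sin^2(2^{i-1}\omega)}{2|\sin(\omega/2)|}\le C\min(2^i/x,\ x/2^i).$$

Because the $J_k$ are disjoint, (A2) implies

$$\Big(\sum_k|\hat h_k(\omega)|^2\Big)^{1/2}\le C\sum_{i\ge0}\phi_i\min(2^i/x,\ x/2^i)\le C\phi(x).$$

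The square of this bound is integrable, since $\kappa<1/2$. The $\eta^{(k)}$ are independent and centered, so (a) follows.

(b) Let $\mathcal K$ be the set of $k$ for which $I_{k,t}=1$ for some $t\in(n_k/2,n_k]$, and let $t_k$ be the first such $t$. The events $\{k\in\mathcal K\}$ are independent, with probabilities at least $c\min(1,n_k\Lambda_k^{-2})$. By (4.1) and the Borel–Cantelli lemma, $\mathcal K$ is infinite w.p.1. For $k\in\mathcal K$, put

$$W_k=\sum_{l=t_k-2^{m_k}}^{t_k-1}u_l\rho_l.$$

All the indices in this sum lie in $(n_k/4,n_k]$.

On $\Omega_M$, the iterates are eventually interior to $G$, so the projection is eventually inactive. Write $V_l=X_l-\theta$, with first coordinate $V_{l,0}$. For large $l$, (1.1) then gives

$$u_l\rho_l=\frac{V_{l+1,0}-V_{l,0}}{a_l}+u_l\psi_l'V_l.$$

Sum by parts, using the monotonicity of $1/a_l$ and the boundedness of the input. By (4.1) and (A4), for all large $k\in\mathcal K$,

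$$|W_k|\le\Big(\frac2{a_{n_k}}+C2^{m_k}\Big)\max_{n_k/4<l\le n_k}|V_l|\le CM\delta_{n_k}2^{m_k}. \tag{4.4}$$

Now condition on $I$ and $u$. This fixes $\mathcal K$ and the $t_k$. The variable $W_k$ is a multiple of $U_{k,t_k}$, plus a term independent of $U_{k,t_k}$. The multiplier is at least $c\Lambda_k\Phi_k$, because the input is bounded away from zero. Hence

$$P\{|W_k|\le x\mid I,u\}\le\frac{Cx}{\Lambda_k\Phi_k}.$$

Combine this with (4.4), and apply the conditional Fatou lemma along $\mathcal K$, to get (4.3). Q.E.D.

**Proof of Theorem 2.**

*Selection of the times.* Let $z_k$ be the maximum of $s_j$ over the finite set $\{j:2^k\le F_j<2^{k+1}\}$, with $z_k=0$ if the set is empty. The sum of $\phi_jF_j$ over this set is at most $4^{k+1}$. On the set, $q_j\le\sum_{l\ge k}z_l$. Therefore

$$\sum_j\phi_jF_jq_j\le C\sum_k4^kz_k,$$

and the right side is infinite. For each $k$ with $z_k>0$, choose $j_k$ and $n_k$ attaining the maximum. Then

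$$2^k\le F_{j_k}<2^{k+1},\qquad2^{-j_k-1}<a_{n_k}\le2^{-j_k},\qquad\sum_kF_{j_k}^2b_{n_k}=\infty.$$

We can suppose that $\inf n_ka_{n_k}>0$. In case (ii), this is assumed. In case (i), discard the indices with $n_ka_{n_k}<1$; they contribute at most $\sum F_j^22^{-j}<\infty$.

Thus $n_k\ge c2^{j_k}$. Set $m_k=j_k-c_1$, with a sufficiently large fixed integer $c_1$, and discard the finitely many $k$ with $m_k<1$. The first two conditions of (4.1) now hold, and $F_{m_k}$ is of exact order $2^k$.

Split the indices into residue classes modulo a sufficiently large integer. Keep a class on which the series still diverges, and relabel. With $m_0=0$, we obtain

$$F_{m_k}\ge2F_{m_{k-1}},\qquad\sum_kp_k=\infty,\qquad\text{where }\ p_k=\frac{F_{m_k}^2\,n_k}{4^{m_k}\delta_{n_k}^2}.$$

*Selection of the pulses.* Choose $\varepsilon_k\to0$ so slowly that $1/m_k\le\varepsilon_k\le1$ and $\sum\varepsilon_k^4p_k=\infty$. Define

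$$J_k=\{i:\max(m_{k-1},(1-\varepsilon_k)m_k)<i\le m_k\},\qquad\Lambda_k=\max\Big(1,\frac{\delta_{n_k}2^{m_k}}{\varepsilon_k\Phi_k}\Big).$$

These sets are disjoint. Since $\phi_i$ is nondecreasing and $F_{m_k}\ge2F_{m_{k-1}}$, we have $\Phi_k\ge\varepsilon_kF_{m_k}/2$. It follows that

$$n_k\Lambda_k^{-2}\ge\min(1,\varepsilon_k^4p_k/4),$$

which gives the last condition of (4.1).

Choose $c_0>0$ with $c_0^2f_\eta\le f$. Let $\rho'$ be an independent, centered, stationary Gaussian sequence with spectral density $f-c_0^2f_\eta$. Then $\rho=c_0\eta+\rho'$ has spectral density $f$. It is a stationary function of an i.i.d. sequence, and hence is ergodic.

The ratio in (4.3) is at most $\varepsilon_k$. So $P(\Omega_M)=0$ for every $M$, which proves both assertions about $X_n$.

*Verification of (A3).* The entries of $\zeta_n$ are bounded and finitely dependent, and $\chi_n=\zeta_n\theta+\psi_n\rho_n$. By independence, an entry of $\psi_n\rho_n$ has spectral density $(Eu_0)^2f+\operatorname{Var}(u_0)E\rho_0^2$. The variance of a sum of $m$ consecutive values is therefore at most

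$$C\int_0^\pi\phi(\pi/\omega)^2\min(m^2,\omega^{-2})\,d\omega\le Cm\phi(m)^2.$$

For the last step, split the integral at $\pi/m$ and use (A2).

*Moments.* We have $\Lambda_k\Phi_k\le Cm_k2^{m_k}$, and each $i\in J_k$ exceeds $(1-\varepsilon_k)m_k$. So each of the independent summands of $\eta_0^{(k)}$ is bounded by

$$\alpha_k=\Lambda_k\|h_k\|_\infty\le Cm_k2^{\varepsilon_km_k}.$$

Their total variance satisfies

$$\sigma_k^2\le\Big(\sum_{i\in J_k}\phi_i2^{(1-i)/2}\Big)^2\le C2^{-(1-2\kappa)(1-\varepsilon_k)m_k}.$$

Rosenthal's inequality [13] states that, for independent centered $Y_t$ and $p\ge2$,

$$E\Big|\sum Y_t\Big|^p\le C_p\Big[\Big(\sum EY_t^2\Big)^{p/2}+\sum E|Y_t|^p\Big].$$

Thus $E|\eta_0^{(k)}|^p\le C_p(\sigma_k^p+\alpha_k^{p-2}\sigma_k^2)$. This decreases exponentially in $m_k$, since $\varepsilon_k\to0$. Hence $\sum_k\|\eta_0^{(k)}\|_p<\infty$ for every $p$. Q.E.D.

For $\phi\equiv1$, we can take $f\equiv1$. The noise is then exactly white, and the entries of $\zeta_n$ and $\chi_n$ have summable covariances. Theorems 1 and 2, with (2.3) and (2.4), give the following result.

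**Corollary.** *Consider all data satisfying (A3) whose entries $\xi_n$ have summable covariances.*

*(a) Under (A1), $X_n\to x^*$ w.p.1 for all these data if and only if*

$$\sum_n\frac{\log n}{n}\,\sup_{l\ge n}\,l\,a_l^2<\infty.$$

*If $na_n^2$ is eventually nonincreasing, this is the condition $\sum a_n^2\log n<\infty$.*

*(b) Let $a_n=\min(1,an^{-s})$, with $a>0$ and $1/2<s\le1$. If $s=1$, restrict the data by $a\lambda>1/2$. Then*

$$|X_n-x^*|=o\big(n^{1/2-s}\log n\,(\log\log n)^p\big)\quad\text{w.p.1}$$

*holds for all these data if and only if $p>1/2$.*

In particular, take $r=1$, $u_n\equiv1$, $d_n\equiv0$ and $a_n=1/n$. The projection is eventually inactive, so $nX_{n+1}-\sum_{l\le n}\rho_l$ is eventually constant. Thus the bound

$$\sum_{l\le n}\rho_l=o\big(\sqrt n\,\log n\,(\log\log n)^p\big)\quad\text{w.p.1}$$

holds for every centered, strictly stationary, orthonormal sequence exactly when $p>1/2$.

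The supremum in (a) cannot be dropped for irregular gains. Let $w(n)=o(\log^2n)$ be positive and nondecreasing. Choose $n_1\ge3$ and $n_{k+1}\ge n_k^2$ with $\sum w(n_k)/\log^2n_k<\infty$. With $n_0=0$, set

$$a_n=\max\big(1/n,\ n_k^{-1/2}/\log n_k\big),\qquad n_{k-1}<n\le n_k.$$

Then $\sum a_n^2w(n)<\infty$. But each interval $(\sqrt{n_k},n_k]$ contributes at least a fixed positive amount to the series in (a). So $\log^2n$ cannot be replaced by such a $w(n)$ in a condition meant for all nonincreasing gains.

## 5. Data with Light Tails

By Theorem 2, finiteness of all moments does not weaken the criterion. Stronger tail conditions do. In this section, $\phi\equiv1$ and $\delta_n\equiv1$. We say that the data have *stretched exponential tails* if $E\exp|u_0|^\alpha$, $E\exp|d_0|^\alpha$ and $E\exp|\rho_0|^\alpha$ are finite for some $\alpha>0$.

**Theorem 3.** *Assume (A1), and consider data satisfying (A3) with $\phi\equiv1$.*

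*(a) $X_n\to x^*$ w.p.1 for all such bounded data if and only if $\sum a_n^2<\infty$.*

*(b) Let $na_n^2$ be nonincreasing. Then $X_n\to x^*$ w.p.1 for all such data with stretched exponential tails if and only if $\sum a_n^2\log\log n<\infty$.*

*When the relevant series diverges, there are ergodic data in the class for which $P\{X_n\to x^*\}=0$. In (b), they can be chosen with a bounded input and $E\exp\rho_0^2<\infty$.*

**Proof.** In (a), put $\ell_j=1$ and $\tilde s_j=s_j+2^{-j}$. In (b), put $\ell_j=\lceil\log_2(j+2)\rceil$ and $\tilde s_j=q_j+2^{-j}$. By (2.5) and (2.2), respectively, the stated condition is equivalent to $\sum\ell_j\tilde s_j<\infty$.

*Sufficiency.* Fix a positive integer $L$, and set

$$y_i=\max\{\ell_j\tilde s_j:j-L\ell_j\le i\le j\}.$$

In (a), $\sum y_i\le(L+1)\sum\tilde s_j$. In (b), $\tilde s_j$ is nonincreasing, and the indices in the maximum satisfy $j\le2i$ for large $i$. So $y_i\le C\ell_i\tilde s_i$. In both cases, $\sum y_i<\infty$.

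Let $j=j(n)$ and $i_0=j-L\ell_j$, which is nonnegative for large $n$. If $na_n\ge1$, then $n\le4^{j+1}s_j$. Otherwise, $n<2^{j+1}$. In either case,

$$n\le4N_n^2\tilde s_j,\qquad\text{and also}\qquad\sum_{i=i_0}^j\frac1{y_i}\le\frac{L+1}{\tilde s_j}.$$

For each entry $\xi$ of $\zeta$ or $\chi$, Lemma 1 now gives

$$M_n/N_n\le2^{-L\ell_j}\max_{1\le t\le3n}|\xi_t|+o(1)\quad\text{w.p.1}.$$

In (a), the maximum is bounded, and we let $L\to\infty$. In (b), the Borel–Cantelli lemma shows that it is $O((\log n)^{2/\alpha})=O(j^{2/\alpha})$ w.p.1, and we take $L>2/\alpha$. Thus $M_n=o(N_n)$. Lemma 2 and the last two steps of the proof of Theorem 1 give $X_n\to x^*$.

*Necessity: choice of the pulses.* Use the input and desired output of Section 4. Partition the positive integers into consecutive intervals $J_k$. In (a), take $|J_k|=1$. In (b), take $|J_k|=\lceil\tfrac12\log_2(k+1)\rceil$. Here $\Phi_k=|J_k|$. Set

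$$\Lambda_k=2^{m_k}/|J_k|,\qquad n_k=\nu_{m_k}.$$

We check that $\sum n_k\Lambda_k^{-2}=\infty$. In (a), this is (2.5). In (b), monotonicity of $na_n^2$ gives $q_j\le(\nu_j+1)4^{-j}$, and

$$\sum_{j\in J_{k+1}}\ell_jq_j\le C|J_k|^2q_{m_k}.$$

Summing over $k$ proves the divergence.

Discard the indices with $n_k<2^{m_k+2}$. They contribute at most $4\sum|J_k|^22^{-m_k}<\infty$. Now (4.1) holds, and the ratio in (4.3) equals one.

*Removal of overlaps.* In (4.2), erase a pulse $(k,t)$ whenever its support meets that of another of the original pulses $(k',t')$ with $k'\ge k$. The remaining pulses have disjoint supports. Let $\rho$ be their sum. It is again a stationary function of an i.i.d. sequence.

Erasure depends only on $I$. The factors $U_{k,t}$ therefore keep distinct pulses orthogonal, and the spectral density can only decrease. So (A3) holds, as in Section 4.

The probability that $t_k$ exists and its pulse is erased is at most

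$$\sum_{k'\ge k}2^{m_{k'}+2}\Lambda_{k'}^{-2}=4\sum_{k'\ge k}|J_{k'}|^22^{-m_{k'}}.$$

This is summable in $k$. Thus, w.p.1, only finitely many of the pulses used in Lemma 3(b) are erased, and its proof still applies. We get $P\{X_n\to\theta\}\le CM$ for every $M>0$. Hence this probability is zero.

*Tails.* A pulse of type $k$ has height at most $\Lambda_k\sum_{i\in J_k}2^{-i}\le2^{|J_k|}$. In (a), it follows that $|\rho_n|\le2$. In (b), the squared height is at most $4(k+1)$. A pulse of type $k$ covers a given time with probability at most $2|J_k|^22^{-m_k}$. Since $m_k/k\to\infty$,

$$E\exp\rho_0^2\le1+2\sum_k|J_k|^22^{-m_k}e^{4(k+1)}<\infty.$$

Q.E.D.

**Conclusions.** For nonincreasing gains, (A5) is exactly the condition under which the variance bound (2.1) guarantees convergence w.p.1 for strictly stationary data. For short memory and nonincreasing $na_n^2$, the required weight on $a_n^2$ is $\log n$ in general, $\log\log n$ for stretched exponential tails, and $1$ for bounded data. These are statements about whole classes of data; particular processes can allow larger gains. Nonmonotone gains are not covered.

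## References

[1] H. J. Kushner, *A projected stochastic approximation method for adaptive filters and identifiers*, Report AFOSR-TR-79-1250, Brown University, 1979.

[2] H. J. Kushner, D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[3] I.-J. Wang, E. K. P. Chong, S. R. Kulkarni, 'Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms', Adv. Appl. Probab. 28, 1996, 784–801.

[4] L. Györfi, 'Stochastic approximation from ergodic sample for linear regression', Z. Wahrsch. Verw. Gebiete 54, 1980, 47–55.

[5] C. K. Lauand, S. Meyn, 'Revisiting step-size assumptions in stochastic approximation', preprint, 2024.

[6] H. H. Nguyen, Q. D. T. Nguyen, D. A. Nguyen, S. T. Maguluri, 'Almost sure convergence of stochastic approximation: an interplay of noise and step size', arXiv:2602.10580, 2026.

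[7] B. S. Kashin, A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[8] V. F. Gaposhkin, 'Convergence of series connected with stationary sequences', Math. USSR-Izv. 9, 1975, 1297–1321.

[9] O. Zhao, M. Woodroofe, 'Law of the iterated logarithm for stationary processes', Ann. Probab. 36, 2008, 127–142.

[10] C. Cuny, 'Pointwise ergodic theorems with rate with applications to limit theorems for stationary processes', Stoch. Dyn. 11, 2011, 135–155.

[11] W. B. Wu, 'Strong invariance principles for dependent random variables', Ann. Probab. 35, 2007, 2294–2320.

[12] R. Lyons, 'Strong laws of large numbers for weakly correlated random variables', Michigan Math. J. 35, 1988, 353–359.

[13] H. P. Rosenthal, 'On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables', Israel J. Math. 8, 1970, 273–303.
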